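# Learning by Trial and Error When Others Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Payoff-based rules that lead to Nash equilibrium are usually analyzed on the assumption that everyone follows them. The assumption matters. In any interdependent game, one player can hold interactive trial and error learners who experiment rarely (Young, 2009) at any action profile most of the time, however little he affects their payoffs. This paper introduces a rule, *trial and error with review*, under which a small influence can cause only a small departure from equilibrium. Take any finite game with payoffs in $[0,1]$, let any subset of the players follow the rule, and let the rest behave arbitrarily. If the rest distort the followers' incentives by at most $\eta$, then almost surely, for every $\delta>0$, the followers play a mixed $(2\eta+\delta)$-equilibrium of their own game in a fraction of periods that tends to one. They need a common count of periods, but no knowledge of the game, the number of players, or $\eta$. No rule can reduce the coefficient 2 below 1.

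## 1. Introduction

Imagine a market in which most firms adjust their prices by watching their own profits. A few do something else. One runs different software, another is erratic, and a third has worked out how its rivals learn and intends to exploit them. Suppose these few have little effect on anyone's profits. An equilibrium analysis could safely leave them out, because an equilibrium among the other firms remains an approximate equilibrium whatever they do. Can an analysis of *learning* leave them out too?

A learning rule is *payoff-based* if it uses only the player's own past actions and payoffs. Several such rules keep behavior near Nash equilibrium most of the time. Regret testing does so in two-person games (Foster and Young, 2006), and a variant does so in generic games with more players (Germano and Lugosi, 2007). Interactive trial and error learning does so in interdependent games that have a pure equilibrium (Young, 2009). Related rules select efficient outcomes (Pradelski and Young, 2012; Marden, Young, and Pao, 2014), and Babichenko (2012) examines what finite memory allows. These convergence results assume that all players use the prescribed rule.

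There is reason to worry about this assumption. A player can gain by teaching an opponent who learns (Schipper, 2022), and payments that vanish on average can steer no-regret learners to a chosen equilibrium (Zhang et al., 2024). In the work closest to our question, Shah and Marden (2026) show that a single deviant can upset a welfare-maximizing rule or tilt it in his own favor. We shall see that under interactive trial and error learning he can dictate the outcome. The contagion of discontent, which frees the players from cycles, also lets one player reject every outcome except the one he wants.

Correlated equilibrium does not have this difficulty. A player can eliminate his internal regret whatever the others do, even with payoff-based information, so a small disturbance produces a correspondingly small error (Hart and Mas-Colell, 2000; Blum and Mansour, 2007). The Nash rules above rely instead on a long joint search that succeeds by rare coincidence. One might expect such a search to magnify a small disturbance, and to do so more severely as the number of players grows.

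The main result of this paper is that it need not. Under one simple rule, in every finite game with payoffs in $[0,1]$, outsiders who distort the followers' incentives by at most $\eta$ leave them with regret essentially at most $2\eta$ in almost all periods (theorem 1). No genericity, interdependence, or pure equilibrium is required. If each follower instead fixes a tolerance that exceeds his own exposure to the outsiders, his regret is almost always at most twice that tolerance, however exposed the other followers are (theorem 2). This second guarantee depends on the followers' choosing different tolerances: under any rule common to all, an outsider can harm someone whose payoff he does not affect (theorem 4).

The new ingredient is *review*. At the end of each day a player abandons his strategy if he made an error that day. At the end of each week he does so if he made an error at any time that week, and similarly for longer periods. Thus players who have been in trouble at different moments start afresh together, although none of them knows that the others exist.

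The rule has costs. It uses statistical estimates and a common calendar, and it is slow. It guarantees that play is usually near some equilibrium, which may be mixed and may change over time.

## 2. Trial and error with review

Let $N=\{1,\dots,n\}$ be the players who use the rule, and call them *followers*. Follower $i$ has a finite action set $A_i$. Put $A=\prod_i A_i$ and $m=\max_i|A_i|$. All other players, together with nature, are merged into one *outsider* with a finite action set $A_0$. The payoff function of follower $i$ is $U_i:A\times A_0\to[0,1]$. Payoffs are extended to mixed strategies in the usual way.

In each period everyone moves simultaneously, and a follower observes only his own action and payoff. The outsider may use any strategy. He may know the game and the whole history, including the followers' private records and the mixed strategies they are about to use. He cannot foresee their random draws.

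A *reference game* is any game $u=(u_i)_{i\in N}$ among the followers, with $u_i:A\to[0,1]$. An example is the game that results when the outsider is held to one action. The *regret* of $i$ at a mixed profile $x$ is

$$R_i(x)=\max_{b\in A_i}u_i(b,x_{-i})-u_i(x).$$

The profile is a *$\delta$-equilibrium* of $u$ if every follower's regret is at most $\delta$.

**Definition.** The *distortion* of $i$'s incentives by $q\in\Delta(A_0)$, relative to $u$, is

$$d_i(q)=\max_{a\in A,\;b\in A_i}\Big|\big[U_i(b,a_{-i},q)-U_i(a,q)\big]-\big[u_i(b,a_{-i})-u_i(a)\big]\Big|. \tag{1}$$

The outsider's *influence* on $i$ is the largest value of $d_i(q)$.

We now describe the rule. Time is divided into *rounds*, and round $t$ lasts $t^3$ periods. During round $t$, follower $i$ holds a mixed *benchmark* $x_i(t)$ and a *tolerance*. The first benchmark is arbitrary.

*Trial.* In each period of round $t$, he plays his benchmark with probability $1-1/t$ and a uniformly random action otherwise. Call this mixed strategy $y_i(t)$. For each action $b$, he adds up the payoffs he received from $b$ during the round and divides by $t^3y_i(t)(b)$. Call the result $v_i(b)$.

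*Error.* His estimated regret is

$$r_i(t)=\max_b v_i(b)-\sum_b x_i(t)(b)\,v_i(b).$$

He *errs* in round $t$ if $r_i(t)$ exceeds his tolerance.

*Review.* The end of round $t$ is *date* $t$. Its *level* is the largest integer $j$ such that $2^j$ divides $t$. At a date of level $j$, a follower who has erred in any of the last $2^j$ rounds draws a new benchmark uniformly from $\Delta(A_i)$. Otherwise he keeps his benchmark and tolerance.

There are two ways to set the tolerance. A *fixed* tolerance is a number $\tau_i>0$ that never changes. A *sliding* tolerance starts at zero and is reset to

$$1-\frac{j}{1+\log_2 t} \tag{2}$$

whenever the player draws a new benchmark at a date $t$ of level $j$. A strategy adopted at a major review is therefore held to a higher standard than one adopted at a minor review. With sliding tolerances the rule has no parameters to tune.

**Definition.** Along a given realization, a property holds *almost always* if the fraction of the first $T$ periods in which it holds tends to one.

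Let $q_t$ be the empirical distribution of the outsider's actions in round $t$.

**Theorem 1.** *Suppose the followers use trial and error with review, with sliding tolerances. For every finite game with payoffs in $[0,1]$ and every strategy of the outsider, the following holds with probability one. For every reference game $u$ and every $\delta>0$, the followers' mixed strategies almost always form a $(2\eta+\delta)$-equilibrium of $u$, where*

$$\eta=\limsup_{t\to\infty}\ \max_i d_i(q_t).$$

The number $\eta$ is at most the outsider's largest influence, and it can be much smaller, because it depends only on what he actually does. Suppose that $q_t$ converges to some $q$, as it does if he is absent, stubborn, or a source of independent and identically distributed noise. Taking $u=U(\cdot,q)$ gives $\eta=0$. The followers are then almost always within any given distance of the set of Nash equilibria of that game.

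No rule can replace the coefficient 2 by a number below 1. Consider one follower with $m$ actions, all of which pay zero. For each action there is a reference game in which that action pays $\eta$ and the others pay zero. The distortion relative to each of these games is $\eta$, and every mixed strategy has regret at least $(1-1/m)\eta$ in one of them.

A set of rounds is *negligible* if it contains $o(t)$ of the first $t$ rounds.

**Theorem 2.** *Suppose instead that the followers use fixed tolerances $\tau_1,\dots,\tau_n$. For every finite game with payoffs in $[0,1]$ and every strategy of the outsider, the following holds with probability one. Let $u$ be a reference game, and suppose there are numbers $\eta_i<\tau_i$ such that $d_i(q_t)\le\eta_i$ for all $i$, except in a negligible set of rounds. Then almost always every follower $i$ has regret at most $2\tau_i$.*

In particular, a follower whom the outsider cannot affect directly may choose as small a tolerance as he likes. The outsider may also intervene with full force in a negligible set of rounds.

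## 3. Discussion

It may help to see the argument informally first. Suppose that a set $S$ of followers draw new benchmarks at the same date. By Nash's theorem they have an equilibrium among themselves, given the benchmarks of the others, and with some probability $p>0$ they land near it. After such a draw no member of $S$ can be the first to err, provided the tolerances exceed the distortions. Either the errors stop or someone outside $S$ makes one.

By itself this is not enough. When a player's regret is close to his tolerance, even a very weak outsider can decide whether and when he errs. The outsider may wait until $S$ has settled and then dislodge someone else, whose new strategy brings another player close to the threshold. Nothing ensures that the players involved will ever search at the same time.

Review supplies the missing simultaneity. Take a block of $2^{j+1}$ rounds. Everyone who erred in its first half draws again at its midpoint. If the draw is a good one, the set of players who err in the second half differs from the set who erred in the first. The whole block then contains more erring players than its halves do on average. If errors were common, the average number of erring players per block would therefore rise by a definite amount each time the block length doubled. But it can never exceed $n$, so errors must be rare. The number of players affects how long this takes, but it does not affect the accuracy that is achieved.

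Several ingredients are borrowed. Estimating regret over a round and responding with a random draw is the idea of regret testing (Foster and Young, 2006). Yongacoglu, Arslan, Pavel, and Yüksel (2024) apply Nash's theorem to the dissatisfied players, holding the others fixed, to show that paths to equilibrium exist in all finite games. The review dates resemble the restart schedule of Luby, Sinclair, and Zuckerman (1993). The observation that a bounded quantity cannot grow at many scales underlies the local repetition lemma of Feige, Koren, and Tennenholtz (2014). Finally, theorem 2 is in the spirit of fault containment in distributed computing (Nesterenko and Arora, 2002).

## 4. Proof of theorems 1 and 2: preliminaries

Payoffs lie in $[0,1]$. Hence, if each component of $x'$ is within total variation distance $\alpha$ of the corresponding component of $x$,

$$|R_i(x')-R_i(x)|\le 2n\alpha. \tag{3}$$

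In particular, the regrets at $y(t)$ and $x(t)$ differ by at most $2n/t$.

A *block of level $j$* is a set of rounds of the form $(c2^j,(c+1)2^j]$, where $c\ge0$ is an integer. Let $E(B)$ be the set of followers who err at least once in the block $B$. A date $t$ of level $j$ is the midpoint of a block of level $j+1$, whose halves are

$$B_t^-=(t-2^j,t],\qquad B_t^+=(t,t+2^j].$$

The followers who draw new benchmarks at date $t$ are exactly those in $E(B_t^-)$.

*Epoch $J$* is the block $(2^J,2^{J+1}]$. For $j<J$ it contains $2^{J-j-1}$ dates of level $j$, namely the midpoints of its sub-blocks of level $j+1$. A set of rounds is negligible if and only if its share of epoch $J$ tends to zero. Such a set accounts for $o(t^4)$ periods in the first $t$ rounds, whose total length is of order $t^4$. Thus a property that holds outside a negligible set of rounds holds almost always.

The next two claims contain all the probability theory that we need. Put $e_t=2(t^{-1/4}+n/t)$.

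**Claim 1.** *With probability one, for all large $t$, every follower $i$, and every reference game,*

$$|r_i(t)-R_i(x(t))|\le d_i(q_t)+e_t. \tag{4}$$

**Proof.** The estimate $v_i(b)$ is an average of $t^3$ terms, one for each period of the round. A term equals $i$'s payoff divided by $y_i(t)(b)$ if he played $b$, and zero otherwise, so it lies in $[0,mt]$. Conditional on the past and on the outsider's current action $a_0$, its mean is $U_i(b,y_{-i}(t),a_0)$. By Azuma's inequality,

$$\Pr\big(|v_i(b)-U_i(b,y_{-i}(t),q_t)|>t^{-1/4}\big)\le 2\exp\big(-\sqrt t/(2m^2)\big).$$

These bounds are summable. Replacing $y_{-i}(t)$ by $x_{-i}(t)$ changes an expected payoff by at most $n/t$. By the Borel–Cantelli lemma, $r_i(t)$ is therefore eventually within $e_t$ of

$$\max_b U_i(b,x_{-i}(t),q_t)-U_i(x(t),q_t).$$

By (1), this differs from $R_i(x(t))$ by at most $d_i(q_t)$. ∎

Let $u$ be a reference game and let $\kappa\in(0,1]$ be rational. Say that date $t$ is *open* if $E(B_t^-)$ is nonempty. Say that it is *lucky* if it is open and

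$$R_i(x(t+1))\le\kappa\quad\text{for all } i\in E(B_t^-).$$

Among the dates of level $j$ in epoch $J$, let $g(J,j)$ be the fraction that are open and $\ell(J,j)$ the fraction that are lucky. Put $p=(\kappa/(6n))^{n(m-1)}$.

**Claim 2.** *With probability one, for every $u$ and $\kappa$, for all large $J$ and all $j\le J-\sqrt J$,*

$$\ell(J,j)\ge p\,g(J,j)-1/J. \tag{5}$$

**Proof.** Fix $\kappa$ and a reference game $u'$ with rational payoffs. Call a date *successful* if it is lucky for $u'$ and $\kappa/3$.

Condition on the history up to an open date $t$, just before the draws, and put $S=E(B_t^-)$. Let $x_S^*$ be a Nash equilibrium of the game that $u'$ induces on $S$ when the other followers keep their benchmarks. Put $\alpha=\kappa/(6n)$. The draw of $i\in S$ falls in $(1-\alpha)x_i^*+\alpha\Delta(A_i)$ with probability $\alpha^{|A_i|-1}$. If this happens for all $i\in S$, the date is successful by (3). Thus an open date is successful with conditional probability at least $p$.

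Now apply Azuma's inequality to the $D=2^{J-j-1}$ dates of level $j$ in epoch $J$. The successful fraction falls below $p\,g(J,j)-1/J$ with probability at most $\exp(-D/(2J^2))$. Since $D\ge2^{\sqrt J-1}$, the sum of these bounds over $j$ and $J$ is finite. By the Borel–Cantelli lemma, only finitely many of these events occur.

This conclusion holds simultaneously for the countably many pairs $(u',\kappa)$. Given any $u$, choose $u'$ whose payoffs are within $\kappa/3$ of those of $u$. Regrets in the two games differ by at most $2\kappa/3$, so every successful date is lucky for $u$ and $\kappa$. ∎

## 5. Proof of theorems 1 and 2

Fix a realization on which claims 1 and 2 hold. The rest of the argument is deterministic. We consider only epochs late enough that (4) and (5) apply.

**Definition.** Date $t$ is *sound* if each $i\in E(B_t^-)$ leaves that date with a tolerance of at least $\kappa+d_i(q_s)+e_s$ for every round $s\in B_t^+$.

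**Claim 3.** *If date $t$ is lucky and sound, then $E(B_t^+)\ne E(B_t^-)$.*

**Proof.** Since $E(B_t^-)$ is nonempty, we are done if no one errs in $B_t^+$. Otherwise let $s$ be the first round of $B_t^+$ in which someone errs, and let $j$ be the level of $t$.

Consider a date $t'$ with $t<t'<s$. Since $0<t'-t<2^j$, the level of $t'$ equals that of $t'-t$. The review at $t'$ therefore covers only rounds after $t$. These contain no errors, so no one draws at $t'$. It follows that the benchmarks and tolerances in round $s$ are those of round $t+1$.

For $i\in E(B_t^-)$, inequality (4) now gives $r_i(s)\le\kappa+d_i(q_s)+e_s$. By soundness, $i$ does not err in round $s$. Whoever does err belongs to $E(B_t^+)$ and not to $E(B_t^-)$. ∎

Let $f(J,k)$ be the fraction of the level-$k$ blocks in epoch $J$ that contain an error. Let $w(J,j)$ be the fraction of its level-$j$ dates that are not sound.

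**Claim 4.** *If $K\ge1$ and $k+K\le J-\sqrt J$, then*

$$f(J,k)\le\frac1p\Big(\frac{4n}{K}+\frac1J+\max_{k\le j<k+K}w(J,j)\Big). \tag{6}$$

**Proof.** We omit $J$ from the notation. Let $h(j)$ be the fraction of level-$j$ dates at which $E(B_t^-)\ne E(B_t^+)$, and let $\bar E(j)$ be the average size of $E(B)$ over level-$j$ blocks. For any finite sets $S$ and $S'$,

$$|S\cup S'|-\tfrac12\big(|S|+|S'|\big)=\tfrac12|S\,\triangle\,S'|.$$

Hence $\bar E(j+1)-\bar E(j)\ge h(j)/2$. Since $0\le\bar E(j)\le n$, the sum of all the $h(j)$ is at most $2n$. Choose $j$ with $k\le j<k+K$ and $h(j)\le2n/K$.

By claims 2 and 3,

$$h(j)\ge\ell(j)-w(j)\ge p\,g(j)-1/J-w(j).$$

If a block of level $j+1$ contains an error, then either its midpoint is open or its two halves have different error sets. Moreover $f$ is nondecreasing in the level. Therefore

$$f(k)\le f(j+1)\le g(j)+h(j)\le\frac{2h(j)+1/J+w(j)}{p},$$

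which gives (6). ∎

**Proof of theorem 2.** Choose $\kappa$ such that $2\kappa\le\tau_i-\eta_i$ for all $i$. Call a round *exceptional* if $d_i(q_t)>\eta_i$ for some $i$.

Fix $K$. In a late epoch $e_s\le\kappa$, so a date $t$ is sound unless $B_t^+$ contains an exceptional round. The blocks $B_t^+$ of a given level are disjoint. Hence, for $j<K$, the fraction $w(J,j)$ is at most $2^K$ times the share of exceptional rounds in epoch $J$, and it tends to zero.

Taking $k=0$ in (6) gives $\limsup_J f(J,0)\le4n/(pK)$. Since $K$ is arbitrary, the rounds in which anyone errs form a negligible set. In a late round that is neither exceptional nor contains an error, (3) and (4) give

$$R_i(y(t))\le\tau_i+\eta_i+e_t+2n/t\le2\tau_i$$

for every $i$. ∎

**Proof of theorem 1.** Regrets never exceed one, so we may assume that $2\eta+\delta<1$. Choose $\kappa\le\delta/6$. In all late rounds,

$$d_i(q_t)+e_t\le\eta+\kappa. \tag{7}$$

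For epoch $J$, put $k=\lfloor(1-\eta-3\kappa)J\rfloor$. Fix $K$. When $J$ is large we have $k+K\le J-\sqrt J$. By (2), every date of level less than $k+K$ in the epoch assigns a tolerance of at least

$$1-(k+K)/J\ge\eta+2\kappa.$$

All these dates are sound by (7). Applying (6), and recalling that $K$ is arbitrary, we conclude that $f(J,k)\to0$. Thus all but a negligible set of rounds lie in blocks of level $k$ that are free of errors.

It remains to bound the tolerances in such a block $B$. No one draws between two rounds of $B$. Consider the last date $t'$ before $B$ at which a given follower drew, if there is one. We assert that its level is at least $k$.

Suppose not. The error that caused the draw then lies in the level-$k$ block containing round $t'$. That block ends after $t'$ and no later than the start of $B$. The review at its end covers the whole block, so the follower drew again, which is a contradiction.

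Every tolerance in force during $B$ is therefore either the initial value zero or at most

$$1-k/(J+2)\le\eta+4\kappa,$$

where the inequality holds for large $J$. No one errs in $B$. Hence (3), (4), and (7) imply that, for every round $t\in B$ and every $i$,

$$R_i(y(t))\le(\eta+4\kappa)+(\eta+\kappa)+2n/t\le2\eta+\delta.$$

This completes the proof. ∎

## 6. What an outsider can do

We first show that interactive trial and error (ITE) learning admits no bound like that of theorem 1. In this rule (Young, 2009), each player has a benchmark action, a benchmark payoff, and one of four moods.

- A *content* player experiments with probability $\varepsilon$. If the experiment pays more than his benchmark, he adopts the new action and payoff. If he does not experiment, he plays his benchmark action, and he becomes watchful after a lower payoff or hopeful after a higher one.
- A *watchful* player plays his benchmark action. He becomes discontent, content, or hopeful as the payoff is below, equal to, or above his benchmark.
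- A *hopeful* player plays his benchmark action. A payoff below his benchmark makes him watchful. Any other payoff makes him content and becomes his benchmark.
- A *discontent* player chooses uniformly at random. With a probability in $[\theta,1-\theta]$, where $\theta>0$, he becomes content with the current action and payoff as benchmarks.

A game is *interdependent* if, at every action profile, every nonempty proper subset of the players has a joint deviation that changes the payoff of someone outside the subset.

**Theorem 3.** *Let $a^*$ be any action profile in a finite interdependent game with players $0,1,\dots,n$. Suppose that players $1,\dots,n$ use ITE learning with $\varepsilon\le1/2$. Player 0 chooses $a_0^*$ after each period in which $a^*$ was played, and otherwise randomizes uniformly. Then from any initial state the long-run frequency of $a^*$ is almost surely at least $1-C\varepsilon$, where $C$ depends only on $\theta$ and the numbers of players and actions.*

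**Proof.** The learners' states, together with an indicator that $a^*$ was just played, form a finite Markov chain. Let $z^*$ be the state in which $a^*$ was just played and all learners are content with the corresponding benchmarks. We construct a path to $z^*$ that involves no experiments, using the contagion argument in Young's proof.

On this path, discontent learners take whatever actions we specify and remain discontent until the last step. Inspection of the transitions gives the following fact. After a profile $a$ has been played twice running, every learner is either discontent or content with his payoff at $a$ as benchmark.

Begin with any profile $a$ that can occur without experiments, and repeat it. Let $D$ consist of player 0 and the discontent learners. If $D$ is not everyone, interdependence supplies a profile $a'=(a'_D,a_{-D})$ that changes the payoff of some $i\notin D$. Play $a'$ twice and then $a$ twice. If $i$ does worse at $a'$, the first two periods make him discontent. If he does better, they raise his benchmark and the last two make him discontent. After at most $n$ such steps all learners are discontent, and we let $a^*$ be played.

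Player 0 can take the required actions unless $a^*$ occurs earlier. We therefore stop the construction when $a^*$ first occurs. Let $a^*$ be played twice more, with all discontent learners becoming content on the last occasion. The state is now $z^*$.

This takes at most $L=4n+5$ periods, and a shorter path can be extended by waiting at $z^*$. From any state, then, the chain is at $z^*$ after $L$ periods with probability at least some $\pi>0$ that depends only on $\theta$ and the numbers of players and actions. Hence it has a unique stationary distribution $\nu$. It leaves $z^*$ only when someone experiments, so

$$\nu(z^*)\ge\pi\big(1-\nu(z^*)\big)+(1-Ln\varepsilon)\,\nu(z^*).$$

Thus $\nu(z^*)\ge1-Ln\varepsilon/\pi$, and the ergodic theorem completes the proof. ∎

For example, take any game in which each player has at least two actions. Add a player 0 whose payoffs are all distinct and whose only choice is whether to subtract a tiny constant from everyone else's payoff. The enlarged game is interdependent. Player 0 can therefore impose any profile, even one made up of strictly dominated actions, although he changes no one's incentives. His distortion relative to the original game is zero, so under trial and error with review he cannot keep the others from equilibrium.

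The bound in theorem 1 depends on the exposure of the most exposed follower. Could a better rule, common to all, bound each follower's regret by a multiple of his own exposure? The answer is no. In the next result a *payoff-based rule* is any measurable map from a private random seed and a player's own past actions and payoffs to a mixed action.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let all followers use the same payoff-based rule, with independent seeds, and let $0<\eta\le1/2$. There is a game with three two-action followers, a reference game, and a strategy for the outsider such that:*

*(i) the outsider has influence $\eta$ on followers 2 and 3, and $U_1=u_1$ does not depend on his action;*

*(ii) with positive probability, the limit superior of follower 1's time-average regret exceeds $c\eta$.*

The outsider will imitate an infinite society of followers that cannot settle down. The construction is related to the parity recursions of Aldous and Bandyopadhyay (2005) and to the game without measurable approximate equilibria of Simon and Tomkowicz (2018).

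**Proof.** Place a player at each node of an infinite binary tree, so that each player has two predecessors. Actions are $\pm1$. Each player independently receives a type $(\sigma,\omega)$, uniform on $\{-1,1\}\times[-\frac12,\frac12]$. When he plays $a$ and his predecessors play $a'$ and $a''$, his payoff is

$$\tfrac12+\tfrac\eta2\,a\,(\sigma a'a''+\omega). \tag{8}$$

Let everyone use the given rule. A player's *label* consists of his type and all his private randomness.

Fix a period. Let $\mu$ be the mean of the root's mixed action in that period, and let $\mu_2,\mu_3$ be the corresponding means for his predecessors. These three variables have the same distribution, and each depends on finitely many labels. Also $\mu_2$, $\mu_3$, and the root's label are independent. Put $W=\sigma\mu_2\mu_3$ and $Z=W+\omega$. The root's expected regret is $\eta\rho/2$, where

$$\rho=\mathbb E\big[\,|Z|\cdot|\mu-\operatorname{sgn}Z|\,\big].$$

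We shall show that $\beta=4\sqrt\rho$ is at least $1/56$.

For every $\alpha>0$ we have $\Pr(|Z|<\alpha)\le2\alpha$, and hence $\mathbb E|\mu-\operatorname{sgn}Z|\le4\alpha+\rho/\alpha$. Optimizing over $\alpha$ gives

$$\mathbb E|\mu-\operatorname{sgn}Z|\le\beta.$$

It follows that $\mathbb E(1-|\mu|)\le\beta$, and so $\mathbb E(1-|W|)\le2\beta$. If $|W|>1/2$, then $Z$ and $W$ have the same sign. If $|W|\le1/2$, then $|\operatorname{sgn}Z-W|\le3/2$. In both cases $|\operatorname{sgn}Z-W|\le3(1-|W|)$. Consequently

$$\mathbb E|\mu-W|\le7\beta. \tag{9}$$

Make a second copy of the process in which each label is independently retained with probability $\lambda$ and otherwise drawn afresh. Mark its variables with a tilde, and put $\phi(\lambda)=\mathbb E[\mu\tilde\mu]$. This is a polynomial in $\lambda$, because only finitely many labels matter. Independence gives $\mathbb E[W\tilde W]=\lambda\phi(\lambda)^2$. By (9),

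$$|\phi(\lambda)-\lambda\phi(\lambda)^2|\le14\beta\qquad\text{for all }\lambda\in[0,1]. \tag{10}$$

Suppose that $14\beta<1/4$. Then $\phi(0)<1/4$, whereas $\phi(1)=\mathbb E\mu^2\ge1-2\beta>1/2$. So $\phi(\lambda)=1/2$ for some $\lambda$. At that value the left side of (10) is at least $1/4$, a contradiction. Hence $\beta\ge1/56$, and in every period the root's expected regret is at least $\eta/(2\cdot224^2)$.

Now let follower 1 be the root and let followers 2 and 3 be his predecessors. The outsider has sixteen actions, which specify the moves of the four predecessors of 2 and 3. He chooses them by privately simulating the rest of the tree. Obtain the reference game by deleting the term $\sigma a'a''$ from the payoffs (8) of followers 2 and 3. Then (i) holds.

The three followers behave exactly as they do in the tree. By the reverse Fatou lemma, the limit superior of follower 1's average regret has expectation at least $\eta/(2\cdot224^2)$. The same is true conditional on some choice of the three followers' types. This proves (ii) with $c=10^{-6}$. ∎

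## 7. Extensions

An outsider may be weak only on average, for instance because he intervenes forcefully in a small fraction of periods. He can then save his interventions for the rounds that follow lucky draws. A change of schedule prevents this.

Fix an integer $H\ge2$, and let round $t$ consist of $2^t$ cycles of $Ht$ periods. In the first $t$ periods of each cycle, follower $i$ plays $y_i(t)$ and records his payoffs. In the remaining periods he runs through his benchmarks $x_i(1),\dots,x_i(t)$, in order, $H-1$ times. Estimates use only the $t2^t$ recorded periods. Errors and reviews are as before.

**Theorem 5.** *Suppose the followers use this schedule with fixed tolerances $\tau_i$, in a finite game with payoffs in $[0,1]$. With probability one the following holds. If, for a reference game $u$ and each $i$, the time average of the distortions $d_i(a_0)$ caused by the outsider's realized actions has limit superior less than $\tau_i/(2H)$, then the periods in which every follower $i$ has regret at most $2\tau_i$ have lower frequency at least $1-1/H$.*

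**Proof.** Let $q_t$ now refer to the recorded periods of round $t$. Claim 1 still holds, since $t2^t\ge t^3$ for $t\ge4$. Claims 2 to 4 do not involve the lengths of rounds.

The first $t$ rounds contain at most $2Ht2^t$ periods. Since $d_i$ is convex and nonnegative, $d_i(q_t)$ is at most $2H$ times the average distortion over those rounds. Thus $\limsup_t d_i(q_t)<\tau_i$. The proof of theorem 2 shows that $R_i(x(s))\le2\tau_i$ for all $i$, outside a negligible set of rounds $s$.

The desired property therefore holds in a fraction at least $1-1/H-o(1)$ of each cycle. The length of a cycle is a vanishing fraction of the time that precedes it, and the result follows. ∎

With suitable $H$ and tolerances, a known bound $\eta$ on average distortion thus yields an $O(\sqrt\eta)$-equilibrium in all but a fraction $O(\sqrt\eta)$ of periods. Once again the constants do not depend on the game or on the number of players.

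A second issue is speed. Bound (6) is useful only when the number of levels is large compared with $n/p$, which takes doubly exponentially many rounds. Players who have bounds on $n$ and $m$ can do better by using a large base $M$ in place of 2 in the definitions of level, block, and review.

To see this, suppose that the tests are accurate enough that no follower with regret at most $\kappa$ errs. Divide a block into its $M$ sub-blocks $B_1,\dots,B_M$, and call $B_r$ *full* if

$$E(B_r)=E(B_1)\cup\dots\cup E(B_r)\ne\varnothing.$$

If $r<M$ and a full $B_r$ ends at a lucky date, the argument of claim 3 shows that the next error in the block, if any, is made by a new player. This can happen at most $n$ times. Fullness is determined before the draw, so the expected number of full sub-blocks is at most $1+n/p$.

A round with an error lies in $n+1$ nested blocks of levels $0,\dots,n$, all with nonempty error sets. Two consecutive ones have the same error set, and the smaller of the two is then full. Hence the expected share of rounds with an error, in any block of level $n$, is at most $n(1+n/p)/M$. This is at most $\delta$ when $M=\lceil n(1+n/p)/\delta\rceil$. The logarithm of the block length $M^n$ is then polynomial in $n$, $m$, $\log(1/\kappa)$, and $\log(1/\delta)$.

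Two questions remain open. We do not know the best coefficient in theorem 1, which lies between 1 and 2. Nor do we know whether a coefficient independent of the number of players can be achieved without a common calendar. With a calendar, players who observe only their own payoffs can learn approximate Nash equilibrium without relying on the good behavior of those who have little influence on them.
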